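# Learning Canonical Register Automata from Random Tests in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for learning register automata (RAs) are applied to black-box systems with random testing in place of equivalence queries, yet their known cost bounds are exponential in the number of registers. We give a polynomial-time algorithm for this setting, for data compared by equality. It uses membership queries and a tester. The tester may choose actions arbitrarily, even adaptively, and fills each parameter with a fresh value or a uniformly random value of the current word. With high probability, the algorithm outputs an RA that the tester refutes with probability at most $\varepsilon$. The running time is polynomial in $1/\varepsilon$, the tester's budget, and the size of the canonical RA, which keeps distinct values in a prescribed order, such as that of their first or last occurrence. Every regular data language has such an automaton, and the number of registers is not bounded.

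We also show where the result stops. If there are pseudorandom functions in $\mathrm{NC}^1$, it fails when old values are sampled by position, when data are ordered, and when size is measured by RAs that may store a value twice. Extending it to targets and hypotheses that keep distinct values in arbitrary order would put graph isomorphism in RP.

## 1 Introduction

*Active automata learning* builds a model of a system by running tests on it. For finite automata, Angluin's algorithm takes polynomial time, also when its equivalence queries are replaced by random tests [2]. *Register automata* (RAs) extend finite automata with variables that store data values, such as keys or session identifiers, and compare them with later inputs.

The guarantees for RAs are much weaker. The $SL^\lambda$ algorithm of Dierl et al. [12] needs $O(t^2 n_0^{\,r} + t\ell n_0\,\ell^\ell)$ membership queries for a model with $n_0$ locations, $t$ transitions and $r$ registers, given counterexamples of length $\ell$. Both exponential terms come from *tree queries*, which enumerate the ways in which a suffix can reuse earlier values. Deciding whether two prefixes reach the same location also involves a search through register remappings. Dierl et al. reduce the number of tests by keeping suffixes few, short and restricted.

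In their black-box experiments, however, counterexamples come from random walks. What such a tester can certify is that it rarely finds an error. We ask whether a learner can meet that standard in polynomial time.

We show that it can (Theorem 1). Call a tester *data-oblivious* if it never looks at data values and fills each parameter with a fresh value or a uniformly random old one. It may otherwise be arbitrary: it may inspect the hypothesis, react to answers, and backtrack. For every such tester and every regular data language over equality, our algorithm RTL (random-test learner) finds an RA that the tester refutes with probability at most $\varepsilon$. The time is polynomial in the number of actions, the tester's budget, $1/\varepsilon$, and the number $n$ of locations of the canonical RA of Benedikt, Ley and Puppis [7]. The output has at most $n$ locations. We assume nothing about the number of registers, the length of separating suffixes, or the probability that a test tells two locations apart.

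The result has three limitations. Correctness is relative to the tester. The canonical RA stores each value once and in a prescribed order, so it can be exponentially larger than the model built by $SL^\lambda$. Finally, the polynomial has high degree, and we report no implementation. Theorems 2 and 3 give complexity-theoretic barriers to removing the first two limitations. In particular, the way a random walk samples old values decides tractability: choosing a uniformly random earlier *value* permits efficient learning, whereas copying a uniformly random earlier *position* can make learning cryptographically hard.

**Related Work.** RA learning from membership and equivalence queries starts with Sakamoto [23]. It includes Tomte [1], the algorithms leading to RALib [17, 10, 12], their recent refinement $SL^\lambda_=$ [14], and learners for nominal automata [19, 25, 15]. To our knowledge, none has a bound polynomial in the number of registers. Replacing equivalence queries by sampling, as in [16], leaves the tree queries in place. Occam's razor [9] bounds the number of random examples needed, but gives no efficient way to find a model. Balachander, Filiot and Gentilini [4] learn the canonical RA in polynomial time from a sample that must contain a characteristic set. Other work supplies an oracle for the values that must be stored (see the discussion in [14]). RTL needs neither.

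Several ingredients are borrowed. We locate errors by replacing prefixes with representatives, as Rivest and Schapire do [22], and we eliminate candidate targets of transitions in the manner of $L^\#$ [24]. Renaming a value to see whether it matters is standard in RA learning [17, 1]. We measure the effect statistically, as in junta testing [13], and our choice of thresholds resembles replicable rounding [18]. The main new step is Lemma 4, which turns these measurements into a remapping. The lower bounds use repeated inputs [21], the idea of making membership queries useless [3], and the encoding of bits by equalities [11]. A link between remappings and graph isomorphism appears in [5].

**Outline.** Section 2 explains the approach on an example, and Section 3 gives definitions. Sections 4 and 5 present the algorithm and its guarantee. Section 6 states the lower bounds. Proofs are in the appendices.

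## 2 Main Ideas

Consider a cache with $r$ lines that evicts the least recently used entry. It has one action, $\mathsf{get}$, and a word is accepted if its last access is a hit. The canonical RA stores the cached values in order of last occurrence. It has $2r+1$ locations, which record the number of cached values and the outcome of the last access.

For $r=2$, the prefixes
$$u=\mathsf{get}(1)\,\mathsf{get}(2),\qquad w=\mathsf{get}(1)\,\mathsf{get}(2)\,\mathsf{get}(3)$$
reach the same location under the remapping $1\mapsto2,\ 2\mapsto3$. The order of the stored values is known, so the learner only has to find out which values are stored.

In general this task is circular. A suffix showing that a value of $w$ matters may mention many other stored values. It cannot be replayed after $u$ until the remapping is known. A *random* suffix avoids the problem, because its distribution does not change when old values are permuted.

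Take the suffix $\mathsf{get}(d)$ with $d$ uniform in $\{1,2,3\}$. We *hide* the values of a prefix one after another, in order, by renaming them to values that the suffix never uses. At each step we measure the probability that the answer changes.

| Prefix | Hide 1 | Then hide 2 | Then hide 3 |
|---|---|---|---|
| $w$ | $0$ | $1/3$ | $1/3$ |
| $u$ | $1/3$ | $1/3$ | |

After deleting zeros, the two rows agree, and pairing their entries gives the remapping. The rows agree in this way for any two equivalent prefixes of any language. Hiding an unstored value has no effect, and the stored values are hidden in the same order on both sides.

Some entries may be too small to detect, so RTL pairs only the large ones and maps the other values arbitrarily. If the tester exposes this remapping as wrong, we use the rest of that test run as a new random suffix. For equivalent prefixes, it must reveal another pair of large entries. Each failure therefore either extends the pairing or shows that the prefixes are inequivalent. A pair of prefixes with $k$ values can fail only about $k$ times.

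## 3 Data Languages, Register Automata, and Testers

**Data Languages.** Fix a finite set $\Sigma$ of actions and the data domain $\mathcal D=\{1,2,\dots\}$. A *word* is a sequence of symbols $\alpha(d)$ with $\alpha\in\Sigma$ and $d\in\mathcal D$. We write $[\,]$ for the empty word, $\mathit{Vals}(u)$ for the set of values in $u$, and $\kappa(u)=|\mathit{Vals}(u)|$. An injection $\nu:\mathit{Vals}(u)\to\mathcal D$ gives an *instance* $\nu(u)$ of $u$. A *data language* $\mathcal L$ maps words to $\{+,-\}$ and gives all instances of a word the same answer. The *residual* of $u$ is $\mathcal L_u(v)=\mathcal L(uv)$. A *membership query* returns $\mathcal L(u)$ for a chosen $u$.

**Register Automata.** We use the model of [12]. An RA has finitely many locations, each with a finite set of registers and an accept or reject label. The initial location has no registers. A transition reads $\alpha(p)$ and checks a guard, which is a conjunction of equalities and disequalities over $p$ and the registers. It then fills each register of its target from $p$ or a source register. Our RAs are deterministic, and words without a run are rejected. A language is *regular* if some RA accepts it.

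An RA is *unique-valued* if every guard is $p=x$ or says that $p$ differs from all registers, every assignment is injective, and $p$ is stored only under guards of the second kind. Its registers then always hold distinct values.

**Canonical Size.** A value $a\in\mathit{Vals}(u)$ is *memorable* if replacing it throughout $u$ by a new value changes the residual. Let $\mathit{mem}(u)$ be the set of these values.

An *ordering convention* is a polynomial-time procedure that assigns to every word $u$ a linear order $<_u$ on $\mathit{Vals}(u)$. The user fixes a convention. The user may also declare a set $\Sigma_f\subseteq\Sigma$, possibly empty, of actions that are tested with fresh values only. A word is *admissible* if each $\Sigma_f$-symbol carries a value that does not occur earlier in the word.

**Definition 1.** Write $u\approx w$ if $|\mathit{mem}(u)|=|\mathit{mem}(w)|$ and the order-preserving bijection $\sigma:\mathit{mem}(u)\to\mathit{mem}(w)$ satisfies
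$$\mathcal L_{\nu'(u)}=\mathcal L_{\nu(w)}\quad\text{for all injections }\nu,\nu'\text{ with }\nu'=\nu\circ\sigma\text{ on }\mathit{mem}(u).$$
The *index* $n$ of $\mathcal L$ is the number of $\approx$-classes that contain an admissible word.

The following facts are standard. Part (a) shows that $\approx$ is reflexive; symmetry and transitivity are immediate.

**Lemma 1.** *(a) If two injections on $\mathit{Vals}(u)$ agree on $\mathit{mem}(u)$, the corresponding instances of $u$ have the same residual.*

*(b) Suppose that $u$ and $w$ lead an RA for $\mathcal L$ to the same location, and that the register contents satisfy the same equalities and the same order relations under $<_u$ and $<_w$. Then $u\approx w$.*

By (b), an RA with $n_0$ locations and at most $r\ge1$ registers gives $n\le n_0r^r+1$. Hence every regular language has finite index under every convention. For the last-occurrence order and $\Sigma_f=\emptyset$, the relation $\approx$ is the Myhill–Nerode equivalence of [7], and $n$ is the number of locations of their canonical RA. With $\Sigma_f=\{\mathsf{push}\}$, the stack language of [12] with capacity $r$ has index $r+2$, and so does its FIFO counterpart.

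**Testers.** A tester grows a tree of words, one symbol at a time.

**Definition 2.** A *data-oblivious tester* $\mathcal T$ with budget $m$ is a randomized procedure that receives a hypothesis $\mathcal H$ and starts with $t_0=[\,]$. In step $j\le m$ it chooses a parent $i<j$, an action $\alpha$, and a mode. This creates $t_j=t_i\,\alpha(d)$, where

- $d=j$ in mode *fresh*, and
- $d$ is drawn uniformly from the set $\mathit{Vals}(t_i)$ in mode *old*.

The mode must be fresh if $i=0$ or $\alpha\in\Sigma_f$. The tester is told $\mathcal L(t_j)$, but not the value drawn. The error $\mathit{err}_{\mathcal T}(\mathcal H)$ is the probability that $\mathcal H(t_j)\neq\mathcal L(t_j)$ for some $j$.

One example is a random walk that uses a fresh value with fixed probability and a uniform old value otherwise. Drawing parameters uniformly from a fixed finite pool is another, up to renaming. A third is a walk that retries each step until the system accepts it, and so gets deep into a stack or queue. The learner can run $\mathcal T$ with chosen coins and answers. We count each step of $\mathcal T$ as one oracle call.

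## 4 The RTL Learning Algorithm

**Data Structures.** RTL maintains a prefix-closed set $S$ of *short prefixes*, initially $\{[\,]\}$. The *extensions* of $u\in S$ are the admissible words $u\,\alpha(d)$ with $1\le d\le\kappa(u)+1$. Let $U$ consist of $S$ and all these extensions. The words in $U$ number their values by first occurrence, so any word is an instance of at most one of them.

A word $u\in S$ is a *candidate* for $w\in U$ if

- $w\notin S$ and $\kappa(u)\le\kappa(w)$, or
- $w\in S$ and $\kappa(u)<\kappa(w)$.

Each pair $(w,u)$ is initially *open* and may be *discarded* permanently. It carries sets $M\subseteq\mathit{Vals}(w)$ and $M'\subseteq\mathit{Vals}(u)$ of equal size, initially empty. Its *remapping* $\gamma:\mathit{Vals}(u)\to\mathit{Vals}(w)$ is the order-preserving bijection from $M'$ to $M$, extended to an injection by any fixed rule.

If $w$ has open candidates, the one that entered $S$ first is its *link*. If some $w\in U\setminus S$ has none, RTL adds it to $S$.

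Put $k=1+\max_{u\in S}\kappa(u)$. Words in $U$ have at most $k$ values. A chain of links has at most $k$ steps, since its first step ends in $S$ and every later step decreases $\kappa$.

**Hypothesis Construction.** Suppose that every word in $U\setminus S$ has a link. The locations of $\mathcal H$ are the words of $S$ without a link, and $[\,]$ is initial. Location $u$ has the label $\mathcal L(u)$ and a register $x_a$ for each $a\in\mathit{Vals}(u)$.

Each extension $w=u\,\alpha(d)$ of a location $u$ gives a transition. Its guard is $p=x_d$ if $d\le\kappa(u)$, and otherwise says that $p$ differs from all registers. Its target is the location $u^*$ at the end of the chain of links from $w$. Composing the remappings along the chain gives an injection $\Gamma:\mathit{Vals}(u^*)\to\mathit{Vals}(w)$. The assignment is $x_b:=x_{\Gamma(b)}$, where $x_{\kappa(u)+1}$ stands for $p$.

The RA $\mathcal H$ is unique-valued and has a run on every admissible word.

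**Snapshots.** To blame a single link for an error, we define runs $R_0,\dots,R_{mk}$ of $\mathcal T$ on input $\mathcal H$. They share the tester's coins and independent random numbers $\rho_1,\dots,\rho_m$, where $\rho_j$ determines the draw in step $j$.

In $R_h$, each word $t_j$ has a *stand-in* $s_j$, with $s_0=[\,]$. When $t_j=t_i\,\alpha(d)$ is created:

1. Set $s_j=s_i\,\alpha(d)$.
2. While the run has made fewer than $h$ rewritings and $s_j=\nu(w)$ for some $w\in U$ with a link $u$, *rewrite* $s_j$ to $\nu\gamma(u)$.
3. Give the tester the answer $\mathcal L(s_j)$.

Old values are always drawn from $\mathit{Vals}(t_i)$, whatever the stand-in is. By induction, $\mathit{Vals}(s_j)\subseteq\mathit{Vals}(t_j)$.

A *snapshot* $C$ is obtained by choosing $h$ uniformly from $\{1,\dots,mk\}$ and stopping $R_h$ just before its $h$-th rewriting. It records the tester's coins, the run so far, the current step $j$, the pair $(w,u)$, and $\nu$. Its *pool* is $P=\mathit{Vals}(t_j)$.

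To *resume $C$ with a word $s$*, set $s_j=s$, answer $\mathcal L(s)$, and finish the run without rewriting, using new numbers $\rho_{j+1},\dots,\rho_m$. Let $d_C(s,s')$ be the probability that resuming with $s$ and with $s'$, on the same new numbers, gives different answer sequences. One such trial costs at most $2m$ membership queries. The *defect* of $C$ is
$$D(C)=d_C\bigl(\nu(w),\nu\gamma(u)\bigr).$$
If the run has no $h$-th rewriting, the defect is $0$.

**Refinement.** Given $C$ and a number $\eta$, the procedure $\mathit{Refine}$ updates the pair $(w,u)$ of $C$.

1. List $\mathit{Vals}(w)\setminus M$ in the order $<_w$ as $a_1,\dots,a_q$. List $\mathit{Vals}(u)\setminus M'$ in the order $<_u$ as $b_1,\dots,b_{q'}$.
2. Let $w_i$ be the instance of $w$ that sends $a$ to $m+a$ if $a\in\{a_1,\dots,a_i\}$, and to $\nu(a)$ otherwise. Define $u_l$ from $u$, $\{b_1,\dots,b_l\}$ and $\nu\gamma$ in the same way.
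3. Put $\xi=\eta/(8k(k+1))$. Estimate all the numbers
$$e_i=d_C(w_{i-1},w_i),\qquad f_l=d_C(u_{l-1},u_l)$$
to within $\xi$.
4. Choose $\theta\in\{\xi,3\xi,\dots,(4k+1)\xi\}$ such that no estimate lies in $(\theta,\theta+2\xi]$. This is possible because there are $2k+1$ disjoint intervals and at most $2k$ estimates.
5. Let $A$ and $A'$ be the sets of those $a_i$ and $b_l$ whose estimates exceed $\theta$. If $|A|=|A'|>0$, add $A$ to $M$ and $A'$ to $M'$. Otherwise discard the pair.

**The Main Loop.** In round $i=1,2,\dots$, RTL puts $\delta_i=\delta/(6i^2)$ and proceeds as follows.

1. While some word in $U\setminus S$ has no open candidate, add one such word to $S$ and update $U$. This stops, since each new extension has the open candidate $[\,]$.
2. Build $\mathcal H$ and put $\eta=\varepsilon/(4mk)$.
3. Draw $J=\lceil\eta^{-1}\ln(1/\delta_i)\rceil$ snapshots. Estimate each defect from $O(\eta^{-1}\log(J/\delta_i))$ trials.
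4. If no estimate reaches $3\eta/2$, return $\mathcal H$.
5. Otherwise call $\mathit{Refine}$ on a snapshot whose estimate does, with $O(\xi^{-2}\log(k/\delta_i))$ trials per estimate.

## 5 Correctness and Complexity

The analysis rests on three lemmas, proved in Appendix A. The first says that a poor hypothesis yields a snapshot with a large defect.

**Lemma 2.** *If $\mathit{err}_{\mathcal T}(\mathcal H)>\varepsilon$, a random snapshot has defect at least $2\eta$ with probability at least $2\eta$.*

The second is where we use that the tester is data-oblivious.

**Lemma 3.** *The function $d_C$ is a pseudometric with the following properties.*

*(a) If $\mathcal L_s=\mathcal L_{s'}$, then $d_C(s,s')=0$.*

*(b) If a permutation $\pi$ of $\mathcal D$ fixes $1,\dots,m$, then $d_C(s,\pi s)=0$.*

*(c) If $\pi$ maps $P$ onto $P$ and fixes every element of $\{1,\dots,m\}\setminus P$, then $d_C(\pi s,\pi s')=d_C(s,s')$.*

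The third shows that refinement makes correct progress on equivalent prefixes. For $u\approx w$, with $\sigma$ as in Definition 1, call the pair *sound* if it is open, $M'\subseteq\mathit{mem}(u)$, and $M=\sigma(M')$.

**Lemma 4.** *Suppose that $\mathit{Refine}$ is called on a sound pair with $D(C)\ge\eta$, and that all its estimates are accurate to within $\xi$. Then the pair stays sound and $M'$ grows.*

**Theorem 1.** *Fix an ordering convention. Let $\mathcal L$ be a data language over equality with finite index $n$, let $\mathcal T$ be a data-oblivious tester with budget $m$, and let $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, RTL stops in time polynomial in $n$, $|\Sigma|$, $m$, $1/\varepsilon$ and $\log(1/\delta)$, and returns a unique-valued RA $\mathcal H$ such that*

- *$\mathcal H$ has at most $n$ locations, each with fewer than $n$ registers, and*
- *$\mathit{err}_{\mathcal T}(\mathcal H)\le\varepsilon$.*

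*It uses no equivalence queries and does not need to know $n$. If test words have at most $K\le m$ distinct values and $k_*=\min(n,K+1)$, it asks $\tilde O(|\Sigma|\,n^2k_*^{11}m^3/\varepsilon^2)$ membership queries.*

Here $\tilde O$ hides factors polylogarithmic in the parameters and $1/\delta$. The theorem has three direct consequences.

*Arbitrary action distributions.* Any samplable distribution on sequences of at most $m$ actions and permitted modes defines a data-oblivious tester. Canonical RAs are therefore PAC-learnable with membership queries when the actions follow an arbitrary distribution and the data are filled in at random.

*Exact learning reduces to testing.* Suppose that $\mathcal T$ refutes, with probability above $\varepsilon$, every unique-valued RA with at most $n$ locations that errs on an admissible word. Then the output of RTL is correct on all admissible words, with probability at least $1-\delta$.

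*Unbounded data structures.* The learner may treat all words longer than $m$ as rejected, since the tester never produces them. Only the index of this truncated language matters. For an unbounded stack or queue with fresh pushes, a class is determined by the word length and the fill level, or is the sink. The index is thus $O(m^2)$.

## 6 Limits of the Result

We now change the assumptions of Theorem 1 one at a time. The first result assumes a family of pseudorandom functions computable in $\mathrm{NC}^1$ and secure against polynomial-size circuits. Such a family exists under the decisional Diffie–Hellman assumption or the hardness of factoring [20].

**Theorem 2.** *Under this assumption, each setting below has a family of targets over three actions and an efficiently samplable distribution on words with the following property. No algorithm with membership queries, running in time polynomial in the target size and word length, outputs with probability $2/3$ an efficiently evaluable hypothesis of error at most $1/4$.*

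*(a) Duplicates. All parameters are fresh, and size is that of an arbitrary RA, which may store a value twice.*

*(b) Sampling by position. Size is the index under the first-occurrence order, but an old value is copied from a uniformly random earlier position.*

*(c) Ordered data. Guards use $<$, parameters are independent and uniform in $[0,1]$, and size is that of an RA whose registers are always strictly increasing.*

Part (b) also shows that Theorem 1 cannot hold for all distributions on data words. The remaining assumption is the prescribed order of the registers.

**Theorem 3.** *Suppose that a randomized algorithm with membership queries outputs, with probability at least $3/4$, a unique-valued RA of error at most $\varepsilon$ for every data-oblivious tester. Suppose that its time is polynomial in $|\Sigma|$, $m$, $1/\varepsilon$ and the size of the smallest unique-valued RA for the target. Then graph isomorphism is in RP.*

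Both theorems are proved in Appendix B.

## 7 Conclusion

Over equality, canonical register automata with any number of registers can be learned in polynomial time to the accuracy that a data-oblivious tester can check. The reason is that uniformly drawn data make the effect of hiding a stored value the same after all equivalent prefixes. This replaces both tree queries and the search for remappings by sampling.

Two questions remain open. One is whether the degree of the polynomial can be made small enough for practical use. The other is whether unique-valued RAs with arbitrary remappings can be learned from random tests in quasi-polynomial time, which Theorem 3 does not exclude.

## References

1. F. Aarts, P. Fiterău-Broștean, H. Kuppens, F. Vaandrager. Learning register automata with fresh value generation. ICTAC 2015.
2. D. Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.* 75, 1987.
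3. D. Angluin, M. Kharitonov. When won't membership queries help? *JCSS* 50, 1995.
4. M. Balachander, E. Filiot, R. Gentilini. Passive learning of regular data languages in polynomial time and data. CONCUR 2024.
5. M. Balachander, E. Filiot, R. Gentilini, N. Tzevelekos. Register automata with permutations. MFCS 2025.
6. D. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS* 38, 1989.
7. M. Benedikt, C. Ley, G. Puppis. What you must remember when processing data words. AMW 2010.
8. D. Blackwell, J. MacQueen. Ferguson distributions via Pólya urn schemes. *Ann. Statist.* 1, 1973.
9. A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Occam's razor. *Inf. Process. Lett.* 24, 1987.
10. S. Cassel, F. Howar, B. Jonsson, B. Steffen. Active learning for extended finite state machines. *Formal Aspects Comput.* 28, 2016.
11. S. Demri, R. Lazić. LTL with the freeze quantifier and register automata. *ACM TOCL* 10, 2009.
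12. S. Dierl, P. Fiterau-Brostean, F. Howar, B. Jonsson, K. Sagonas, F. Tåquist. Scalable tree-based register automata learning. TACAS 2024. arXiv:2401.14324.
13. E. Fischer, G. Kindler, D. Ron, S. Safra, A. Samorodnitsky. Testing juntas. *JCSS* 68, 2004.
14. P. Fiterău-Broștean, B. Jonsson, K. Sagonas, F. Tåquist. Leveraging restrictions to optimize register automata learning. arXiv:2611.25186, 2026.
15. H. Fujinami. Efficient nominal automata computation with strong nominal sets. arXiv:2611.22327, 2026.
16. C.-D. Hong, H. Jiang, A. W. Lin, O. Markgraf, J. Parsert, T. Tan. Synthesis and verification of register automata over data sequences. arXiv:2511.19100, 2025.
17. F. Howar, B. Steffen, B. Jonsson, S. Cassel. Inferring canonical register automata. VMCAI 2012.
18. R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC 2022.
19. J. Moerman, M. Sammartino, A. Silva, B. Klin, M. Szynwelski. Learning nominal automata. POPL 2017.
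20. M. Naor, O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *JACM* 51, 2004.
21. L. Pitt, M. Warmuth. Prediction-preserving reducibility. *JCSS* 41, 1990.
22. R. Rivest, R. Schapire. Inference of finite automata using homing sequences. *Inf. Comput.* 103, 1993.
23. H. Sakamoto. Learning simple deterministic finite-memory automata. ALT 1997.
24. F. Vaandrager, B. Garhewal, J. Rot, T. Wißmann. A new approach for active automata learning based on apartness. TACAS 2022.
25. K. Zhou. Query learning of advice and nominal automata. arXiv:2409.10822, 2024.

## A Correctness and Complexity Proofs

**Proof of Lemma 1.** Permutations of $\mathcal D$ act on residuals by $(\pi F)(v)=F(\pi^{-1}v)$, so that $\pi\mathcal L_u=\mathcal L_{\pi u}$. A value $a$ is memorable exactly when the transposition $(a\,b)$ changes $\mathcal L_u$ for all but finitely many $b$.

(a) Let $a,c\notin\mathit{mem}(u)$ be distinct, and let $b$ be new. Both $(a\,b)$ and $(c\,b)$ fix $\mathcal L_u$, hence so does $(a\,c)=(a\,b)(c\,b)(a\,b)$. Thus every finitely supported permutation that fixes $\mathit{mem}(u)$ pointwise fixes $\mathcal L_u$.

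Let $\nu,\nu'$ agree on $\mathit{mem}(u)$. Extend $\nu$ to a permutation $\pi$, and extend $\pi^{-1}\nu'$ to a finitely supported permutation $\tau$. Then $\tau$ fixes $\mathit{mem}(u)$ pointwise, so $\mathcal L_{\nu'(u)}=\pi\tau\mathcal L_u=\pi\mathcal L_u=\mathcal L_{\nu(u)}$.

(b) Some permutation $\pi$ maps the register contents after $u$ to those after $w$. Then $\pi\mathcal L_u=\mathcal L_w$, so $\pi$ maps $\mathit{mem}(u)$ onto $\mathit{mem}(w)$. Memorable values lie in registers, so $\pi$ preserves their order and restricts to $\sigma$. Given $\nu,\nu'$ as in Definition 1, extend $\nu$ to a permutation. Then $\mathcal L_{\nu(w)}=\mathcal L_{\nu\pi(u)}=\mathcal L_{\nu'(u)}$ by (a). ∎

**Proof of Lemma 2.** In $R_0$ we have $s_j=t_j$, so the tester receives the answers of $\mathcal L$. In $R_{mk}$ every chain of links is followed to its end, since each step needs at most $k$ rewritings. By induction on $j$, the stand-in is then $s_j=\mu(u)$, where $u$ is the location of $\mathcal H$ after $t_j$ and $\mu(a)$ is the content of $x_a$. Hence the tester receives $\mathcal L(u)=\mathcal H(t_j)$.

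These two runs create the same words up to their first different answer. Their answer sequences therefore differ with probability $\mathit{err}_{\mathcal T}(\mathcal H)$. When they differ, so do the answer sequences of $R_{h-1}$ and $R_h$ for some $h$.

The runs $R_{h-1}$ and $R_h$ coincide until the $h$-th rewriting. From there they are the resumptions of the snapshot with $\nu(w)$ and with $\nu\gamma(u)$. The remaining random numbers are independent of the snapshot. A union bound over $h$ gives
$$\mathbb E[D(C)]\ge\frac{\mathit{err}_{\mathcal T}(\mathcal H)}{mk}>4\eta.$$
The claim follows from $\mathbb E[D(C)]\le2\eta+\Pr[D(C)\ge2\eta]$. ∎

**Proof of Lemma 3.** For fixed random numbers, the answer sequence is a function of $s$. The probability that two such sequences differ is symmetric and satisfies the triangle inequality.

In a run resumed with $s$, node $j$ and its descendants have words $t_jv$ and stand-ins $sv$. All other stand-ins are formed without $s$. Thus $d_C(s,s')$ is the probability that the run with $s$ contains such a suffix $v$, possibly empty, with $\mathcal L(sv)\neq\mathcal L(s'v)$. This gives (a). Every such $v$ has its values in $\{1,\dots,m\}$. Under the assumption of (b), therefore, $(\pi s)v=\pi(sv)$, which gives (b).

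For (c), take a run resumed with $s$. Replace each suffix $v$ below node $j$ by $\pi v$, and leave the other nodes unchanged. We check that the result is a run resumed with $\pi s$ that has the same probability.

- Fresh values created after step $j$ lie in $\{1,\dots,m\}\setminus P$, so $\pi$ fixes them.
- Since $\pi(P)=P$, we have $\mathit{Vals}(t_j\,\pi v)=\pi(\mathit{Vals}(t_jv))$. Corresponding old values are therefore drawn with equal probability.
- Since $\mathcal L(\pi s\,\pi v)=\mathcal L(sv)$, all answers are unchanged. The tester does not see the drawn values, so it makes the same choices.

This correspondence is a bijection, with inverse given by $\pi^{-1}$. Finally, $v$ separates $s$ from $s'$ exactly when $\pi v$ separates $\pi s$ from $\pi s'$. ∎

**Proof of Lemma 4.** We establish three facts about the exact values $e_i$ and $f_l$.

*Values that are not memorable contribute zero.* If $a_i\notin\mathit{mem}(w)$, then $w_{i-1}$ and $w_i$ have the same residual by Lemma 1(a). So $e_i=0$. The same argument applies to $f_l$.

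*Corresponding values contribute equally.* Both $\nu\gamma$ and $\nu\sigma$ inject $\mathit{mem}(u)$ into $P$. Choose a permutation $\pi_1$ that moves only elements of $P$, and a permutation $\pi_2$ that moves only values above $m$, such that
$$\pi_1(\nu\gamma(b))=\nu\sigma(b),\qquad \pi_2(m+b)=m+\sigma(b)\qquad\text{for all }b\in\mathit{mem}(u).$$
Put $\pi=\pi_1\pi_2$ and suppose that $\sigma(b_l)=a_i$. The map $\sigma$ preserves order and sends $M'$ onto $M$. Hence a memorable $b$ belongs to $\{b_1,\dots,b_l\}$ exactly when $\sigma(b)$ belongs to $\{a_1,\dots,a_i\}$. So $b$ has the same image in $\pi u_l$ as $\sigma(b)$ has in $w_i$.

Definition 1 now gives $\mathcal L_{\pi u_l}=\mathcal L_{w_i}$. In the same way, $\mathcal L_{\pi u_{l-1}}=\mathcal L_{w_{i-1}}$. By Lemma 3(c) and (a),
$$f_l=d_C(\pi u_{l-1},\pi u_l)=d_C(w_{i-1},w_i)=e_i.$$

*Some contribution is large.* On $M'$ we have $\gamma=\sigma$, since both are the order-preserving bijection onto $M$. In $u_{q'}$ and $w_q$, all values outside $M'$ and $M$ are hidden. Definition 1 gives $\mathcal L_{\pi_2u_{q'}}=\mathcal L_{w_q}$, so $d_C(w_q,u_{q'})=0$ by Lemma 3(a) and (b). The triangle inequality and the first two facts yield
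$$\eta\le d_C(w_0,u_0)\le\sum_i e_i+\sum_l f_l=2\sum_i e_i.$$
Thus some $e_i$ is at least $\eta/(2k)=(4k+4)\xi$.

Now consider the estimates. A value that is not memorable has an estimate of at most $\xi\le\theta$, so it is not selected. The estimates of two corresponding values differ by at most $2\xi$. As no estimate lies in $(\theta,\theta+2\xi]$, both values are selected or neither is. Hence $A'\subseteq\mathit{mem}(u)$ and $A=\sigma(A')$. Some estimate is at least $(4k+3)\xi>\theta$, so both sets are nonempty. ∎

**Proof of Theorem 1.** In round $i$, we require that:

1. if the error exceeds $\varepsilon$, some drawn snapshot has defect at least $2\eta$;
2. every drawn snapshot with defect at least $2\eta$ has an estimate of at least $3\eta/2$, and none with defect below $\eta$ does;
3. all estimates in $\mathit{Refine}$ are accurate to within $\xi$.

With suitable constants in the sample sizes, each requirement fails with conditional probability at most $\delta_i$. This follows from Lemma 2, the multiplicative Chernoff bound, and Hoeffding's inequality, respectively. Since $3\sum_i\delta_i<\delta$, assume that none ever fails. Then any returned hypothesis has error at most $\varepsilon$. By Lemma 4 and induction, every equivalent pair remains sound and is never discarded.

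*Size of $S$.* When $w$ enters $S$, every earlier $u\in S$ with $\kappa(u)\le\kappa(w)$ has been discarded as a candidate for $w$. Therefore:

$(*)$ If $u$ entered $S$ before $w$ and $\kappa(u)\le\kappa(w)$, then $u\not\approx w$.

By $(*)$, the prefixes of a word in $S$ are pairwise inequivalent. They are admissible, so the word has length below $n$.

A nonempty word $w$ enters $S$ only after $(w,[\,])$ is discarded. That requires a snapshot in which $\nu$ injects $\mathit{Vals}(w)$ into a pool, so $\kappa(w)\le K$. Thus $k\le k_*$ throughout.

By $(*)$ again, equivalent words of $S$ have different numbers of values. Hence $|S|\le nk_*$ and $|U|\le1+|\Sigma|nk_*^2$.

*Size of $\mathcal H$.* Let $u\ne w$ be locations with $\kappa(u)\le\kappa(w)$. If $\kappa(u)=\kappa(w)$, they are inequivalent by $(*)$. Otherwise $u$ is a candidate for $w$. As $w$ has no link, this pair was discarded, and again $u\not\approx w$. So there are at most $n$ locations, each with at most $k_*-1<n$ registers.

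*Cost.* Each call of $\mathit{Refine}$ discards its pair or enlarges $M'$, and $|M'|<k_*$. Every pair, equivalent or not, is therefore refined at most $k_*$ times. The number of rounds is at most
$$1+|U|\,|S|\,k_*=O(|\Sigma|n^2k_*^4).$$
Sampling in one round asks
$$\tilde O\bigl(m(\eta^{-2}+k\xi^{-2})\bigr)=\tilde O(m^3k_*^7/\varepsilon^2)$$
membership queries, each of length at most $n+m$. Labelling the locations takes at most $|S|$ further queries in total. All other operations take polynomial time. ∎

## B Proofs of the Lower Bounds

**Proof of Theorem 2.** Let $F_{\mathit{key}}:\{0,1\}^\lambda\to\{0,1\}$ be the pseudorandom family. By Barrington's theorem [6], every $\mathrm{NC}^1$ function has a width-5 branching program of polynomial length. After padding, the program for $F_{\mathit{key}}$ reads $x$ repeatedly from left to right. It reads $T$ bits in total, where $T\ge2\lambda$ is a multiple of $\lambda$, polynomial in $\lambda$, and independent of the key. Call $z\in\{0,1\}^T$ *consistent* if $z_t=z_{t+\lambda}$ for all $t\le T-\lambda$, that is, if $z=xx\cdots x$.

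*The targets.* The actions are $0$, $1$ and $\#$. A well-formed word starts with a preamble, a fixed number of $\#$-symbols with distinct values. For $t=1,\dots,T$, it continues with a symbol whose action is $z_t$ and a fixed-length block of $\#$-symbols.

The target RA rejects other words and runs the branching program on $z$. For each $t\le T-\lambda$ it maintains a *lock* in its registers. The lock is set in block $t$ using $z_t$, and tried in block $t+\lambda$ using $z_{t+\lambda}$. The RA accepts if the program accepts and all locks open. The locks depend on a uniformly random secret $s$ built into the RA.

The test distribution takes a uniform $x$, puts $z=xx\cdots x$, and fills in the data as the setting prescribes. Below we construct locks that give targets of polynomial size and have three properties.

- **(L1)** If $z_t=z_{t+\lambda}$, then whether lock $t$ opens is independent of $s$ and computable in polynomial time from the word.
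- **(L2)** A word from the test distribution is well-formed and opens all locks with probability $1-o(1)$.
- **(L3)** A fixed word with $z_t\ne z_{t+\lambda}$ opens lock $t$ with probability at most $2^{-\lambda}$ over $s$.

*The reduction.* Given an oracle $F$, run the supposed learner for its polynomial time bound. Answer a query positively exactly when it is well-formed, $z=xx\cdots x$ for some $x$, all locks open, and $F(x)=1$. By (L1), this needs no knowledge of $s$.

Suppose that $F=F_{\mathit{key}}$. The simulated queries are independent of $s$. By (L3) and a union bound, all their answers agree with the true target with probability $1-o(1)$. The learner thus succeeds with probability at least $2/3-o(1)$. By (L2), its hypothesis then predicts $F(x)$ from a random test word with probability at least $3/4-o(1)$.

Draw $\lambda$ new test words, and accept if at least 60% of these predictions are correct. For $F=F_{\mathit{key}}$ we accept with probability at least $2/3-o(1)$. For a random function $F$, the new inputs $x$ are distinct and unqueried with probability $1-o(1)$, so we accept with probability $o(1)$. This contradicts pseudorandomness.

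*Locks for (a).* The preamble supplies two distinct values $v_0,v_1$, which are kept in registers. Setting lock $t$ copies $v_{z_t}$ into a register of its own. The lock opens if this register equals $v_{z_{t+\lambda}}$. Properties (L1)–(L3) hold without any secret.

*Common design for (b) and (c).* A lock has two sides, $0$ and $1$, with $\lambda$ *cells* each. Setting it with bit $b$ fills the cells on side $b$ *openly* and the cells on side $1-b$ *secretly*. Trying it with bit $b'$ tests the cells on side $b'$, and it opens if all of them pass.

A secret filling uses its own bit of $s$ to choose between two contents. On any given word, at most one of the two would pass. This gives (L3). Open fillings and tests do not use $s$, which gives (L1). Both kinds of filling leave the same number of registers in a cell, so the location need not remember $b$ after block $t$. Cells are processed one at a time, using disjoint *windows* of $W$ symbols.

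*Cells for (b).* The preamble consists of $N$ fresh values, with $3\lambda$ consecutive ones assigned to each cell. The RA stores them all. Every later parameter of a test word is copied from a uniformly random earlier position. Put $W=N^9$. A triple of values *peaks* in a window if its middle value occurs strictly more often than each of the other two.

- An open filling splits the cell's values into $\lambda$ consecutive triples and uses one window for each. It keeps the first triple that peaks, or the last triple if none does.
- A secret filling ignores these windows. It keeps either the first three values of the cell, or the second, third and fourth.
- The cell passes if its triple peaks in the test window.

The two secret choices impose opposite inequalities on the counts of the second and third values. So at most one of them passes.

The location stores the position in the word, the program state, the current bit, the index of the chosen triple, and three counters. There are polynomially many locations. The registers always form a subsequence of the preamble. By Lemma 1(b), the index under the first-occurrence order is polynomial.

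It remains to prove (L2). The parameters after the preamble are draws from a Pólya urn that starts with one ball of each of $N$ colours. Such draws are distributed as independent samples from random weights $p_i=E_i/\sum_jE_j$, where the $E_i$ are independent exponential variables of mean 1 [8].

We have $\Pr[|E_i-E_j|<N^{-3}]\le N^{-3}$ for $i\neq j$, and $\sum_jE_j\le2N$ with probability $1-o(1)$. So, with probability $1-o(1)$, any two weights differ by at least $g=1/(2N^4)$.

By Hoeffding's inequality, the frequency of a value in a window deviates from its weight by more than $g/3$ with probability at most $2e^{-N/18}$. There are polynomially many values and windows. With probability $1-o(1)$, therefore, a triple peaks in a window exactly when its middle weight is the largest of the three.

Disjoint triples have this property independently, each with probability $1/3$. A cell lacks such a triple with probability $(2/3)^\lambda$. A union bound over the cells proves (L2).

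*Cells for (c).* Let $N$ now be the number of cells. The preamble has $N+1$ values, which the RA sorts by insertion. Each cell owns one of the $N$ open intervals between consecutive values. Put $B=N^2$ and $W=N^6$.

To fill a cell, the RA collects from one window the first $B$ distinct values in the cell's interval, and sorts them as $c_1<\dots<c_B$. If there are fewer, the lock fails and the word is rejected, regardless of $s$.

- An open filling keeps $c_1,c_B$.
- A secret filling keeps either $c_1,c_2$ or $c_2,c_3$.
- The cell passes if the test window has a value in the cell's interval, and the first such value lies strictly between the two kept values.

The two secret choices give disjoint intervals, so at most one passes. The position in the word and one counter determine how many registers lie in each interval. The RA can therefore keep all its registers sorted with polynomially many locations and transitions.

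For (L2), all intervals have length at least $N^{-3}$ with probability $1-O(1/N)$. A window then has at least $N^3$ values in each interval in expectation. By the Chernoff bound, all windows have enough values with probability $1-o(1)$. A further uniform point of an interval lies outside $(c_1,c_B)$ with probability $2/(B+1)$. The total failure probability is $o(1)$. Rounding parameters to $\lambda$ bits changes their order type with negligible probability, so the reduction runs with finite precision. ∎

**Proof of Theorem 3.** Let $G_0,G_1$ be graphs on $\{1,\dots,r\}$, each with at least one edge. For $z\in\{0,1\}^r$, let $u_z$ consist of $r$ blocks of $r$ symbols. Block $t$ uses the action $z_t$ and the values $d_{t,i}=(t-1)r+i$. Let $\mathcal L$ accept exactly the instances of the words
$$u_z\ \mathsf{ask}_t(d_{t,i})\ \mathsf{ask}_t(d_{t,i'})\qquad\text{where }\{i,i'\}\text{ is an edge of }G_{z_t}.$$
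Membership is decidable in polynomial time.

If $G_0\cong G_1$, then $\mathcal L$ has a unique-valued RA of polynomial size. It permutes the values of each 1-block according to an isomorphism and then forgets $z_t$. Let $Q$ be the resulting polynomial bound on the learner's time for $\varepsilon=1/(2r^5)$ and $m=r^2+2$.

The tester generates $u_z$ for a uniform $z$, chooses $t$ uniformly, and appends two $\mathsf{ask}_t$-symbols with old values. For each $z$ there are $r^5$ equally likely continuations. Call $z$ *good* if the hypothesis is correct on all of them. This can be checked in polynomial time. If the error is at most $\varepsilon$, at least half of all $z$ are good.

Run the learner for $Q$ steps, and reject unless it returns a unique-valued RA. Draw $4Q+r$ random strings $z$. Accept if two distinct good strings lead to the same location.

If the graphs are isomorphic and the learner succeeds, we draw more than $Q$ distinct good strings with probability $1-o(1)$. The hypothesis has at most $Q$ locations. So we accept with probability at least $1/2$ for large $r$.

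Conversely, suppose that good strings $z\ne z'$ lead to the same location. In both cases its registers hold distinct elements of $\{1,\dots,r^2\}$. Some permutation of this set therefore maps one state to the other. Choose $t$ with $z_t\ne z'_t$. The permutation maps the $\mathsf{ask}_t$-pairs accepted after $u_z$ onto those accepted after $u_{z'}$. As both strings are good, these pairs describe $G_0$ and $G_1$, each with $r^2-r$ isolated vertices added. Hence $G_0\cong G_1$, and the procedure never accepts non-isomorphic graphs. ∎
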